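# Non-Convergence of Spiking Sparse Coding: Long Silences and Oscillating Firing Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

The spiking locally competitive algorithm represents a sparse code by the firing rates of mutually inhibiting neurons. Its convergence theory assumes that a neuron which keeps spiking never pauses for arbitrarily long. Is this always true, and must the rates converge at all? We show that both answers are no. We construct a positive dictionary and a positive signal for which two groups of neurons take turns forever. Each group repeatedly falls silent from a time $t$ until $t^p$, for any prescribed $p$, and the rate vector has two nonzero limit points with disjoint supports. This happens from rest and from almost every initial state near rest. Such an example needs more than one optimal code: when the optimal code is unique, we prove that the assumption always holds.

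## 1 Introduction

A spiking network that solves an optimization problem does not halt. Its answer is read from long-run spike counts, so one needs to know that these counts settle. Convergence of the objective value is not enough when the code itself is wanted, because a redundant dictionary can represent one signal optimally in very different ways.

The Spiking LCA (S-LCA) of Shapero, Rozell and Hasler [13] is an integrate-and-fire version of the analog locally competitive algorithm (A-LCA) [12]. Tang, Lin and Davies [16] proved that its firing rates converge to the solution of the non-negative LASSO when that solution is unique. Their proof relies on an assumption that they could not establish: a neuron that spikes infinitely often has bounded inter-spike intervals. One would like to prove this assumption, and to have convergence to some optimal code without uniqueness.

This paper shows that neither improvement is possible. We work in exactly the model of [16], with unit atoms, inhibitory weights and exponential synapses. In our example the assumption fails and the rates oscillate forever between optimal codes that share no atom. No tuning of the initial potentials is needed, since the behavior occurs for almost every choice in a neighborhood of rest. A-LCA converges on the same instance.

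Section 2 recalls the model and shows that uniqueness implies the assumption. Section 3 states the main theorem and builds the example. Section 4 discusses related work and the scope of the result. Complete proofs are in the appendices.

## 2 Sparse Coding by Spiking LCA

Let $\Phi=[\phi_1,\dots,\phi_N]$ have non-negative columns of unit Euclidean norm in $\mathbb R^M$. Given a signal $s$ and $\lambda\ge0$, the CLASSO problem is

$$\min_{a\ge0}\;E(a)=\tfrac12\|s-\Phi a\|_2^2+\lambda\|a\|_1 .$$

Let $\mathcal C$ be its set of solutions. Write $G=\Phi^T\Phi$, $W=G-I$ and $c_i=\phi_i^Ts-\lambda$.

Neuron $i$ has a potential $v_i$ with $v_i(0)<1$. The potential integrates the current $c_i$, less $W_{ij}\exp(-(t-t'))$ for each earlier spike of a neuron $j$ at a time $t'$. On reaching $1$, the neuron spikes and its potential is reset to $0$. If the spikes of the network occur at times $t_l$ in neurons $e_l$, then

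$$v_i(t)=v_i(0)+c_it-\sum_{t_l\le t}G_{i,e_l}+R_i(t),\qquad R_i(t)=\sum_{t_l\le t}W_{i,e_l}\exp(-(t-t_l)).\tag{1}$$

*Rest* is the initial state $v(0)=0$. Let $\mathbf n(t)$ be the vector of spike counts in $[0,t]$, and let $a(t)=\mathbf n(t)/t$ be the firing rates. The assumption of [16] is the following.

**Assumption 1.** The intervals between consecutive spikes of any one neuron are bounded above.

Our first result shows where a counterexample must be sought.

**Theorem 1.** *For every instance and every initial state, $\operatorname{dist}(a(t),\mathcal C)=O(1/t)$. If $\mathcal C=\{a^*\}$, then $\mathbf n(t)=ta^*+O(1)$ and Assumption 1 holds.*

The proof, in Appendix E, is a short application of the perceptron cycling theorem. The constants depend on the instance and the initial state.

## 3 Non-Convergence of Spiking LCA

**Theorem 2.** *For every integer $p\ge2$ there are a dictionary with positive entries and unit columns, disjoint sets of neurons $S_1,S_2$, and numbers $\bar a,v_{\max}>0$ with the following property. For every $\lambda\ge0$ there is a positive signal such that, from rest and from Lebesgue-almost every $v(0)\in[-v_{\max},v_{\max}]^N$, the following hold for $i=1,2$.*

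1. *There are arbitrarily large $t$ such that no neuron of $S_i$ spikes during $[t,t^p]$.*
2. *The total rate $\|a(t)\|_1$ tends to $\bar a$, while*
$$\liminf_{t\to\infty}\sum_{j\in S_i}a_j(t)=0,\qquad \limsup_{t\to\infty}\sum_{j\in S_i}a_j(t)=\bar a .$$

*In particular, Assumption 1 fails, and $a(t)$ has two nonzero limit points with disjoint supports.*

Both limit points are optimal by Theorem 1. Their $\ell_1$ distance is $2\bar a$, the largest possible for their norms.

The theorem also limits an empirical observation in [16, Section 4.1], that $\mathbf n(t)$ is close to the integral of the A-LCA output $a^{\rm A}$. That output always converges to a point (Appendix E). In our example, therefore,

$$\limsup_{t\to\infty}\frac{\big\|\mathbf n(t)-\int_0^ta^{\rm A}\big\|_1}{\|\mathbf n(t)\|_1}\ge1 .$$

The construction has three parts. We first make S-LCA execute a program whose comparisons are slightly wrong. We then build a timer that produces arbitrarily long delays despite these errors. Finally we let two timers compete to produce the longer delay. Throughout, $\eta=10^{-4}$ and $\omega=(\sqrt5-1)/2$.

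### 3.1 Programs as dictionaries

A *program* is a finite directed graph without self-loops, with a unit vector $g_e\in\mathbb R^D$ on each edge. Parallel edges are allowed. Each vertex has either one outgoing edge, or two outgoing edges $e^\pm$ with $g_{e^\pm}=\pm g$.

The state is a vertex $q$ and a vector $r\in\mathbb R^D$ of *registers*. Crossing $e$ replaces $r$ by $r-g_e$. Let $(q_k,r_k)$ be the state before step $k\ge1$. A run is *admissible* if it takes $e^+$ whenever $g\cdot r>2\eta$ and $e^-$ whenever $g\cdot r<-2\eta$.

We use four kinds of instruction. The coordinate vector of a register $X$ is written $\mathbf 1_X$.

- **Addition.** To add a constant vector $h$ with $\|h\|_2\le2$, cross two successive edges with vectors $-h/2\pm(1-\|h\|_2^2/4)^{1/2}\mathbf 1_{\rm scratch}$. The scratch register returns to $0$. Longer vectors are added in pieces.
- **Test.** The edges $e^\pm$ end at two vertices used for nothing else. These are left by edges $\bar e^\pm$ with vectors $\mp g$. The program branches and $r$ is restored.
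- **Blind test of $X$.** The edges $e^\pm$ are parallel and $g=\mathbf 1_X$. The program does not branch, and $X$ changes by $\mp1$.
- **Loops and subroutines.** Tests of a register holding half-integers are exact. Such registers serve as loop counters and return addresses.

Our program has five further registers $X_1,Y_1,X_2,Y_2,U$, with initial values in $[-\eta,\eta]$. It will satisfy $\|r\|_2\le B-1$ on all admissible runs, for a constant $B$.

Let $Q$ be the vertex set. For an edge $e$ from $q$ to $q'$, put $\chi_e=\mathbf 1_q-\mathbf 1_{q'}\in\mathbb R^Q$. Choose constants in the order

$$K=10B^2,\qquad \varepsilon>0\text{ small},\qquad \gamma=1-\varepsilon(2K+1),\qquad T\ge1\text{ large},$$

where $\vartheta=\exp(-T/2)$ satisfies $T\vartheta\le\varepsilon\eta/100$. Take an orthogonal decomposition $\mathbb R^M=\mathbb Ro\oplus\mathbb R^Q\oplus\mathbb R^D\oplus\mathbb Ro'$, with $o=M^{-1/2}(1,\dots,1)$ and $\|o'\|_2=1$.

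There is one neuron for each edge, and a starting neuron $0$. Define

$$\begin{aligned}
\phi_e&=\sqrt\gamma\,o+\sqrt\varepsilon\,(\sqrt K\chi_e+g_e),\\
\phi_0&=(1+\varepsilon)\sqrt\gamma\,o-\sqrt\varepsilon\,(\sqrt K\mathbf 1_{q_1}+r_1)+\zeta o',\\
s&=(\lambda+1/T)\gamma^{-1/2}o-(\varepsilon\lambda/\zeta)\,o'.
\end{aligned}\tag{2}$$

Here $\zeta>0$ normalizes $\phi_0$, so $\zeta^2=\varepsilon(K-1-\|r_1\|_2^2)+O(\varepsilon^2)\ge\varepsilon$. All atoms have unit norm. All vectors in (2) make an angle $O(\sqrt\varepsilon)$ with $o$, uniformly in $\lambda$, so their entries are positive for small $\varepsilon$. Also $c_e=1/T$ and $c_0=(1+\varepsilon)/T$, so the dynamics do not depend on $\lambda$. Adding redundant tests at the start of the program makes $N>M$, if desired.

Write $v_i(0)=\varepsilon d_i$ with $|d_i|\le\eta$. A *tie* is a simultaneous spike of two neurons.

**Proposition 1.** *Up to the first tie, neuron $0$ spikes once, at a time $t_0$, and the later spikes $(t_k,e_k)$ form an admissible run. Moreover,*

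$$|t_k/T-1-\gamma k|\le0.1,\qquad T/2\le t_k-t_{k-1}\le2T .$$

*The outcome of a test or blind test at step $k$ is the sign of $g\cdot r_k+\beta+\rho_k$, where*

$$\beta=\frac{d_{e^+}-d_{e^-}}2,\qquad \rho_k=\frac1{2\varepsilon}\sum_{l<k}(W_{e^+,e_l}-W_{e^-,e_l})\exp(-(t_k-t_l)).\tag{3}$$

*We have $|\beta|\le\eta$ and $|\rho_k|\le\eta/2$. A tie occurs only if $g\cdot r_k+\beta+\rho_k=0$.*

Each comparison thus has a fixed *bias* $\beta$, caused by the initial state, and a history-dependent *noise* $\rho_k$, caused by the synapses. Neither vanishes as $t\to\infty$.

### 3.2 Timers

A timer has two registers $X,Y$. A *call* repeats the following *round*.

1. Blind-test $X$, then blind-test $Y$.
2. Read both outcomes by testing the new signs of $X$ and $Y$.
3. Undo the changes made in step 1. Add $\omega-1$ to both registers if the outcome for $X$ was $+$, and add $\omega$ to both otherwise.
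4. Return if the two outcomes differ.

The *length* of a call is its number of rounds. A call preserves $X-Y$. A *shift* tests $(X-Y)/\sqrt2$ and then changes $Y$ so as to add to $X-Y$ either $(\omega-1)/10$, on outcome $+$, or $\omega/10$, on outcome $-$.

By induction, between rounds of any admissible run,

$$\omega-1-2\eta\le X\le\omega+2\eta,\qquad \tfrac{\omega-1}{10}-3\eta\le X-Y\le\tfrac{\omega}{10}+3\eta .\tag{4}$$

In particular $|X|,|Y|\le0.7$, so the readings in step 2 are exact.

The tests in step 1 are blind so that the second is unaffected by the outcome of the first. As a result, whatever the biases are, there is a value of $X-Y$ near which calls become arbitrarily long but still finish.

To state this, call parameters $(r_1,d)$ and $(r_1',d')$ *equivalent* if there is an $h\in\operatorname{span}(\mathbf 1_{Y_1},\mathbf 1_{Y_2})$ with $d'_e-d_e=g_e\cdot h$ for all edges $e$. Let $\beta_X,\beta_Y$ be the biases of the two blind tests.

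**Proposition 2.** *For each timer and each equivalence class there is a constant $\delta^*$, with $|\delta^*|\le10\eta$, for which the following holds in every tie-free run of the class. Put*

$$\delta=(X+\beta_X)-(Y+\beta_Y)-\delta^*,\qquad L=1/|\delta| .$$

*If $L<\infty$, every call has length at most $22L$. The lengths $\ell,\ell'$ of consecutive calls with no shift between them satisfy $\ell'\ge\min(2\ell,L/20)$.*

We call $L$ the *quality* of the timer. By (4), $-0.04<\delta<0.064$, so $L>15$. Between shifts the proposition gives two facts.

- **(T1)** The $m$-th call has length at least $\min(2^{m-1},L/20)$.
- **(T2)** After a call of length $\ell$, all calls have length at least $\ell/440$.

### 3.3 Competition between two timers

A timer of high quality may need many calls before its calls become long. We use the other timer to provide those calls, and we use the synaptic noise to compare lengths.

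To *advance* $U$, test it and add $\omega-1$ on outcome $+$, or $\omega$ on outcome $-$. This keeps $U$ in the range given for $X$ in (4).

A *$j$-probe* with a timer makes $j$ calls, tests $U$, makes $j$ more calls, and tests $U$ again. It is *ambiguous* if the two outcomes differ. All probes share one subroutine for these tests, and hence one bias $\beta$. Write $\bar U=U+\beta$.

**Proposition 3.** *There is an absolute integer constant $\kappa\ge1$ such that, if the calls of a $j$-probe have lengths in $[\ell,\ell']$, then*

$$|\bar U|\le\exp(-\kappa Tj\ell')\;\Longrightarrow\;\text{the probe is ambiguous}\;\Longrightarrow\;|\bar U|\le\exp(-Tj\ell/2).$$

Set $J=10^6p\kappa^2$. At any time one timer is the *champion* and the other is the *challenger*. A *search* repeatedly advances $U$ and makes a $J$-probe with the champion, until a probe is ambiguous. The program repeats the following *pass* forever.

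1. Perform two searches.
2. Do the following twice. Perform a search, calling the challenger once after each advance of $U$. Then make a $1$-probe with the challenger. If it is not ambiguous, exchange the two roles and begin a new pass.
3. Shift the challenger.

All registers stay bounded, as required in Section 3.1. A *reign* is a maximal sequence of passes with the same champion. Let $h_j$ be the length of the champion's shortest call in reign $j$. Let $N_j$ be the number of spikes before that reign, and $N_j'$ the number of spikes in step 1 of its first pass.

Call a run *regular* if it has no tie and, for some $A$, each timer has quality at most $A(n+1)^2$ after $n$ shifts, for all $n\ge0$.

**Proposition 4.** *In a regular run every reign ends, $h_j\ge2^{j-1}$, and $N'_j\ge N_j^{1.2p}$ for all large $j$.*

We can now derive Theorem 2. Let $S_i$ be the set of edges used in the rounds of timer $i$. Put $\bar a=1/(\gamma T)$ and $v_{\max}=\varepsilon\eta$, and consider a regular run. Proposition 1 gives $\|\mathbf n(t)\|_1=\bar at+O(1)$.

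In step 1 of the first pass of reign $j$, the challenger is never called. By Proposition 4, for large $j$ this period contains an interval $[t,t^p]$, with $t\to\infty$ as $j\to\infty$. All but a fraction $O(1/h_j)$ of its spikes belong to the champion's rounds, and $N_j/N_j'\to0$. So at the end of this period, the champion's share of all spikes since time $0$ tends to $1$.

The two timers alternate as champion, so both assertions hold for regular runs. Appendix D chooses $r_1$ so that the run from rest is regular, and shows that the assertions then hold for almost every $d$. This completes the proof.

## 4 Discussion

Assumption 1 is used again by Lin and Tang [9]. Du, Tian, Li and Zhou [6] adapt the argument of [16] to other neuron models. Chou, Chung and Lu [5] prove quantitative guarantees for a network with instantaneous synapses. Their bounds concern the reconstruction and the $\ell_1$ norm, which do not distinguish the two limit points in Theorem 2. We know of no earlier counterexample to Assumption 1 or to the convergence of S-LCA rates.

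Several ingredients have a history. Maass [10] simulated machines by spiking networks with freely chosen connections, whereas ours must come from the Gram matrix of positive unit vectors. Without the noise, the selection rule in Proposition 1 is a form of herding, where the golden rotation appears as the "Fibonacci neuron" [4]. Our use of the perceptron cycling theorem follows its use for herding in [7].

Divergence of time averages on a set of positive measure is known as historic behavior [14]. The closest mechanism we know is the irrational flow with two stopping points studied by Andersson and Guihéneuf [1]. Our two timers play the part of those points. Here the stopping points must be produced by the network, and their positions depend on the initial state.

The example is a worst case. Its atoms are nearly parallel, its signal is specially chosen, and its spikes are far apart compared with the synaptic time constant. It does not suggest that learned dictionaries typically behave this way. We also leave open whether the rates can diverge on a run that satisfies Assumption 1.

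There is a simple remedy. The elastic-net network of [16], with a penalty $\lambda_2\|a\|_2^2$, is after rescaling the S-LCA for the atoms $(\phi_i,\sqrt{2\lambda_2}\,\mathbf 1_i)/\sqrt{1+2\lambda_2}$. These are linearly independent. By Theorem 1, every $\lambda_2>0$ restores both Assumption 1 and convergence.

# Appendices

## A Governing Equations and Decay of Memory

**Proof of Proposition 1.** Neuron $0$ reaches the threshold at $t_0=T(1-\varepsilon d_0)/(1+\varepsilon)$, strictly before the others.

Suppose the proposition holds through spike $k-1$. The sums over earlier steps telescope:

$$\sum_{1\le l<k}\chi_{e_l}=\mathbf 1_{q_1}-\mathbf 1_{q_k},\qquad \sum_{1\le l<k}g_{e_l}=r_1-r_k .$$

Until the next spike, (1) and (2) therefore give

$$v_e(t)=t/T-\gamma(k+\varepsilon)+\varepsilon\big(K\chi_e(q_k)+g_e\cdot r_k+d_e\big)+R_e(t),\tag{5}$$

$$v_0(t)=(1+\varepsilon)\big(t/T-\gamma(k-1)\big)-1+\varepsilon\big(K\,1_{q_k\ne q_1}+r_1\cdot(r_1-r_k)+d_0\big)+R_0(t).$$

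These functions are convex in $t$ and are below $1$ at $t_{k-1}$. Each therefore crosses $1$ exactly once afterwards.

For $t\ge t_{k-1}+T/2$ we have $0\le R_i(t)\le\sum_{j\ge1}\vartheta^j\le2\vartheta$. At $t=t_{k-1}+T/2$, equation (5) gives $v_e\le1.6-\gamma+O(\varepsilon)<1$. So the first time $t_k$ at which an edge neuron reaches $1$ is later than this.

Now $\chi_e(q_k)=1$ for edges leaving $q_k$, and $\chi_e(q_k)\le0$ for all others. Since $K>2B+1$, any edge that reaches $1$ at $t_k$ leaves $q_k$. Equation (5) then gives $t_k/T=1+\gamma k+O(\varepsilon)$, uniformly in $k$. This proves the timing bounds.

It also gives $t_k/T-\gamma(k-1)\le2-\varepsilon(3K-B)+O(\varepsilon^2)$. Hence

$$v_0(t_k)\le1-\varepsilon(2K-2B^2-B-4)+O(\varepsilon^2)<1,$$

so neuron $0$ has not spiked again.

Finally, at a test, $v_{e^+}-v_{e^-}=2\varepsilon(g\cdot r_k+\beta+\rho_k)$ just before the spike, and $|\rho_k|\le\vartheta/\varepsilon\le\eta/2$. ∎

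Call $g_e\cdot r+d_e$ the *score* of $e$. The next result says that the noise depends weakly on recent scores and very weakly on the distant past.

**Proposition 5.** *Take $m$ consecutive steps from each of two tie-free runs, whose parameters $(r_1,d)$ may differ. Number both stretches $1,\dots,m$, and mark the second by primes. Suppose that at each step $j$:*

- *both runs are at the same vertex;*
- *each edge $e$ leaving that vertex has scores differing by at most $\Delta$;*
- *each such $e$ satisfies $W_{e,e_l}=W_{e,e'_l}$ for $1\le l<j$.*

*If step $m$ is a test or blind test, then $|\rho_m-\rho'_m|\le\eta(\Delta+2^{-m})$.*

**Proof.** For a spike with original index $k$, define its offset $\tau=t_k-T(1+\gamma(k+\varepsilon)-\varepsilon K)$. By (5),

$$\tau=-T\max_e\big(\varepsilon\cdot\operatorname{score}(e)+R_e\big),$$

where $e$ ranges over the outgoing edges and $R_e$ is evaluated just before the spike.

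Put $\theta_j=|\tau_j-\tau_j'|$, and let $D_j$ be the largest value of $|R_e-R'_e|$ over the outgoing edges at step $j$. Then $\theta_j\le T(\varepsilon\Delta+D_j)$.

In both runs, $t_j-t_l=\gamma T(j-l)+\tau_j-\tau_l\ge(j-l)T/2$. Spikes before the stretch contribute a number in $[0,2\vartheta^j]$ to $R_e$. Hence

$$D_j\le2\vartheta^j+\sum_{1\le l<j}\vartheta^{j-l}(\theta_j+\theta_l).$$

Assume $D_l\le\varepsilon\eta(\Delta+2^{-l})$ for $l<j$. Then

$$(1-2T\vartheta)D_j\le4\vartheta\,2^{-j}+4T\vartheta\varepsilon\Delta+4T\vartheta\varepsilon\eta(\Delta+2^{-j}).$$

Since $T\vartheta\le\varepsilon\eta/100$, we obtain $D_j\le\varepsilon\eta(\Delta+2^{-j})$. The result follows from $|\rho_m-\rho_m'|\le D_m/\varepsilon$. ∎

## B Lengths of Timer Calls

We use two standard properties of $\omega$.

- **(G1)** For $j\ge1$, $\operatorname{dist}(j\omega,\mathbb Z)\ge1/(3j)$.
- **(G2)** Any $\lfloor4/w\rfloor$ consecutive multiples of $\omega$ meet every arc of length $w\le1$ in $\mathbb R/\mathbb Z$.

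For (G2), take a Fibonacci number $q\in[2/w,4/w]$. Any $q$ consecutive multiples leave gaps smaller than $2/q$.

The proof of Proposition 2 has three steps. We locate a limiting threshold for the two blind tests, show that the tests approach it during a call, and deduce the bounds on lengths. Norms in this appendix are maximum norms, and $\mathbf 1=(1,1)$.

**Step 1: the limiting threshold.** Consider all rounds of the given timer in all tie-free runs of the class. We may assume there is at least one. For a round $n$, let $Z_n=(X+\beta_X,Y+\beta_Y)$ at its start, and let $\boldsymbol\rho_n$ be the pair of noises of its blind tests. Its outcomes are the signs of $Z_n+\boldsymbol\rho_n$.

For $j\ge0$, let $P_j\in(\omega-1,\omega)$ be congruent to $-j\omega$ modulo $1$. Then $P_0=0$ and $P_{j-1}=P_j+\omega-1_{P_j>0}$.

The *age* $\alpha(n)$ is the number of earlier rounds in the same call. In each of those rounds the two outcomes agree. The *depth* $m(n)$ is the largest $m\le\alpha(n)$ such that round $n-j$ has outcome $\operatorname{sign}P_j$ for $1\le j\le m$.

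Take two rounds $n,n'$ and let $m$ be the smaller of their depths. Their preceding $m$ rounds cross the same edges. These edges involve only $X$, $Y$ and the scratch register. By the definition of equivalence, corresponding scores differ by at most $2\|Z_n-Z_{n'}\|$.

Proposition 5 thus applies to the blind test of $X$ in rounds $n,n'$. It also applies to the blind test of $Y$, even if the outcomes for $X$ differ. Indeed, the two edges of the $X$-test have the same $\chi$, and their vectors are orthogonal to $\mathbf 1_Y$. So they have equal weights to each edge of the $Y$-test. Therefore

$$\|\boldsymbol\rho_n-\boldsymbol\rho_{n'}\|\le2\eta\big(\|Z_n-Z_{n'}\|+2^{-m(n)}+2^{-m(n')}\big).\tag{6}$$

Following McShane's extension formula [11], define for $i=1,2$

$$F_i(Z)=\inf_n\Big(\boldsymbol\rho_{n,i}+2\eta\big(\|Z-Z_n\|+2^{-m(n)}\big)\Big).$$

The map $F$ is $2\eta$-Lipschitz, and (6) gives $\|F(Z_n)-\boldsymbol\rho_n\|\le2\eta\,2^{-m(n)}$. Let $Z^*$ be the fixed point of $-F$. Since $\|F(Z)\|\le\eta/2+2\eta(\|Z\|+2)$, we have $\|Z^*\|\le5\eta$. Set $\delta^*=Z_1^*-Z_2^*$.

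Write $z_n=(x_n,y_n)=Z_n-Z^*$ and $w_n=\boldsymbol\rho_n+Z^*$. Then $x_n-y_n=\delta$, and $-0.39<x_n<0.62$ by (4). The outcomes are the signs of $z_n+w_n$, where

$$\|w_n\|\le2\eta\big(\|z_n\|+2^{-m(n)}\big).$$

Call a round *critical* if $\|w_n\|>\|z_n\|/4$. A critical round satisfies

$$\|z_n\|\le10\eta\,2^{-m(n)}.\tag{7}$$

**Step 2: a critical round has $\alpha(n)\le2m(n)+2$.** We use induction on the age. Write $m=m(n)$, and assume $\alpha(n)\ge m+2$, since otherwise there is nothing to prove.

We have $z_{n-m}=z_n+P_m\mathbf 1$. By maximality of $m$, the outcome of round $n-m-1$ is opposite to $\operatorname{sign}P_{m+1}$. Put $n'=n-m-2$.

- If $P_{m+1}>0$, then $z_{n-m-1}=z_n+(P_{m+1}-1)\mathbf 1$. An outcome $-$ at $n'$ would give $x_{n'}<x_n-1$, which is out of range. So the outcome is $+$, and $z_{n'}=z_n+P\mathbf 1$ with $P=P_{m+1}-\omega<0$.
- If $P_{m+1}<0$, then $z_{n-m-1}=z_n+(P_{m+1}+1)\mathbf 1$. An outcome $+$ at $n'$ would give $x_{n'}>x_n+1$, which is out of range. So the outcome is $-$, and $z_{n'}=z_n+P\mathbf 1$ with $P=P_{m+1}+1-\omega>0$.

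In both cases the outcome at $n'$ is opposite to the sign of $P$, and $P\equiv-(m+2)\omega$ modulo $1$. By (G1) and (7),

$$|P|\ge\frac1{3(m+2)}\ge10\|z_n\| .$$

Thus $\|w_{n'}\|\ge0.9|P|$, while $0.9|P|\le\|z_{n'}\|\le1.1|P|$. So $n'$ is critical.

Applying (7) to $n'$ gives $m(n')+1\le2^{m(n')}\le(m+2)/100$. In particular $m+2\ge100$. By induction,

$$\alpha(n)=\alpha(n')+m+2\le\frac{m+2}{50}+m+2\le2m+2 .$$

Combined with (7), this shows that every critical round satisfies

$$\|z_n\|\le20\eta\,2^{-\alpha(n)/2}.\tag{8}$$

**Step 3: the lengths.** We always have $\|z_n\|\ge|\delta|/2=1/(2L)$. By (8), no round of age at least $L$ is critical.

By (G2), within $20L$ such rounds we reach $|x_n-\delta/2|\le|\delta|/10$, unless the call has already ended. The range of $x_n$ excludes other representatives modulo $1$. In that round $x_n$ and $y_n$ have opposite signs and moduli between $0.4|\delta|$ and $0.6|\delta|$, while $\|w_n\|\le0.15|\delta|$. The outcomes differ, so the call has length at most $22L$.

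Now consider the last round $n$ of a call of length $\ell$. If it is critical, (8) gives $\|z_n\|\le30\eta\,2^{-\ell/2}\le1/(24\ell)$. Otherwise the coordinate of larger modulus has its own sign as outcome. The other outcome is opposite, which forces $|\delta|\ge\frac34\|z_n\|$. In either case,

$$|x_n|\le\frac2L+\frac1{24\ell}.$$

The values of $x$ in the last rounds of two consecutive calls differ by $\ell'\omega$ modulo $1$. By (G1),

$$\frac1{3\ell'}\le\frac4L+\frac1{24\ell}+\frac1{24\ell'} .$$

If $\ell'<2\ell$, this gives $5/(24\ell')<4/L$, and so $\ell'>L/20$. This proves Proposition 2. ∎

## C Probes and Reigns

**Proof of Proposition 3.** Let $e^\pm$ be the edges of the shared test. An edge contributes to (3) only if it is one of $e^\pm,\bar e^\pm$, or if its vector has a $U$-component. In particular, timer and counter edges contribute nothing.

Each test of the probe is immediately preceded by at least $j\ell$ spikes that contribute nothing. Its noise therefore has modulus at most $\vartheta^{j\ell+1}/\varepsilon\le\vartheta^{j\ell}$. If $|\bar U|$ exceeds this, both outcomes equal the sign of $\bar U$. This proves the second implication.

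For the first, suppose the first outcome is $+$, the other case being symmetric. The last spike that contributes to the second test is that of $\bar e^+$. By (2),

$$W_{e^+,\bar e^+}-W_{e^-,\bar e^+}=-\varepsilon(K+2).$$

Let $\sigma$ be the time from this spike to the second test. All earlier spikes together contribute at most $2\vartheta\exp(-\sigma)\le\varepsilon\exp(-\sigma)$ in modulus to the sum in (3). So the noise is less than $-\exp(-\sigma)$, and the second outcome is $-$ whenever $|\bar U|\le\exp(-\sigma)$.

A round, a call or return, and a counter step each take an absolutely bounded number of spikes. This is because repeated calls are made by a loop, so the number of call sites does not depend on $J$. Setting the loop counter takes $O(j)$ spikes. By Proposition 1, $\sigma\le\kappa Tj\ell'$ for an absolute $\kappa$. ∎

Two bounds on the number of iterations of a search follow.

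- **(S1)** If the champion has quality $L$, a search takes at most $2\exp(22\kappa TJL)$ iterations.
- **(S2)** If all champion calls in two consecutive searches of one reign have length at least $\ell$, the second search takes at least $\frac16\exp(TJ\ell/2)$ iterations.

The first follows from (G2) and Propositions 2 and 3. For the second, both searches end with $|\bar U|\le\exp(-TJ\ell/2)$, and we apply (G1) to the difference.

**Proof of Proposition 4.** All calls and searches finish, because all qualities are finite. Put $\Lambda=1000\kappa J$.

*A champion of quality $L$ reigns for at most $\Lambda L$ passes.* By (T1), after $\lceil L\rceil$ passes all its calls have length at least $L/20$. Each pass without an exchange adds $\omega$, modulo $1$, to the challenger's $10\delta$. By (G2) and the range of $\delta$, within a further $\Lambda L/5$ passes the challenger has quality at least $\Lambda L$, unless the reign has already ended.

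Consider that pass. By (S2), the challenger is called at least $\frac16\exp(TJL/40)\ge\Lambda L$ times before its first probe. By (T1), the calls in both its probes have length at least $\Lambda L/20$.

If both probes were ambiguous, both searches of step 2 would end with $|\bar U|\le\exp(-T\Lambda L/40)$. By (G1), the second of them would take at least $\frac16\exp(25\kappa TJL)$ iterations. This contradicts (S1), so the reign ends.

*Each champion makes longer calls than the last.* At the end of reign $j$, the champion's probe is ambiguous and the challenger's is not, at the same value of $\bar U$. Let $\ell_j$ be the shortest length in the former and $\ell'_j$ the longest in the latter. Proposition 3 gives

$$\exp(-\kappa T\ell_j')<|\bar U|\le\exp(-TJ\ell_j/2).$$

The new champion is not shifted between this probe and the end of its reign. By (T2),

$$h_{j+1}\ge\frac{\ell'_j}{440}\ge\frac{J\ell_j}{880\kappa}\ge2h_j .\tag{9}$$

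In particular $h_j\ge2^{j-1}$.

*Eventually each champion reaches its full length.* Let $L_j$ be its quality, and let $n_j-1$ be the number of passes before reign $j$. Regularity gives $L_j\le An_j^2$, and we have shown that $n_{j+1}\le n_j+\Lambda L_j$. Hence $\log L_j=O(2^j)$.

By (S2), the second search of reign $j$ has at least $\frac16\exp(TJ2^{j-2})$ iterations. For large $j$, (T1) therefore gives $\ell_j\ge L_j/20$. With (9), this yields

$$L_j\le17600\,\kappa\,h_{j+1}/J\qquad\text{for all large }j.\tag{10}$$

*Counting spikes.* By (9) and (10), $n_j=O(h_j)$. By regularity, every call before reign $j$ then has length $O(h_j^2)$. By (S1) and (10), for large $j$ every search before reign $j$ has at most $2\exp(387200\,\kappa^2Th_j)$ iterations. Consequently

$$N_j=O(h_j^3)\exp(387200\,\kappa^2Th_j).$$

On the other hand, (S2) gives $N'_j\ge\frac16\exp(500000\,p\kappa^2Th_j)$. Since $1.2\cdot387200<500000$, the proposition follows. ∎

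## D Exceptional Initial States

We consider two families of parameters. In the first, $d=0$ and the five initial register values vary in $[-\eta,\eta]^5$. In the second, $r_1$ is fixed and $d$ varies in $[-\eta,\eta]^N$.

**Ties form a null set in each family.** Fix a finite path that occurs for some parameter and ends at a test or blind test, and append the edge $e^+$. For every parameter in the family, the registers along this path have norm at most $B$.

Define times successively by solving $v_{e_l}(t_l)=1$ in (5), with $t_l\ge t_{l-1}+T/2$, ignoring the other neurons. The timing estimates of Appendix A still apply. The derivative in $t$ is at least $1/T-2\vartheta>0$. So these times are uniquely defined and real analytic in the parameters.

A first tie at the end of this path is a zero of the analytic function $g\cdot r_k+\beta+\rho_k$, in which $|\rho_k|\le\eta/2$ throughout. In the second family, $g\cdot r_k$ is fixed and $\beta$ ranges over $[-\eta,\eta]$. In the first, a counter test cannot tie, and for any other test $g\cdot r_k$ ranges over an interval of length at least $2\eta$.

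The function is therefore not identically zero, and its zero set is null. There are only countably many paths.

**Growth of the qualities.** After $n$ shifts, $10\delta\equiv10\delta_0+n\omega$ modulo $1$, where $\delta_0$ is the initial value of $\delta$. By the Borel–Cantelli lemma, almost every real $\delta_0$ satisfies

$$\inf_{n\ge0}\,(n+1)^2\operatorname{dist}(10\delta_0+n\omega,\mathbb Z)>0.\tag{11}$$

A tie-free run in which both timers satisfy (11) is regular.

All parameters of the first family are equivalent. There, $\delta_0=X_i-Y_i-\delta_i^*$ for timer $i$, with $\delta_i^*$ constant. So almost every $r_1$ gives a regular run from rest. Fix one such $r_1$. This fixes the dictionary.

In the second family, the equivalence classes lie in parallel planes $\{d+(g_e\cdot h)_e\}$ once $d_0$ is fixed. Here $h=h^{(1)}\mathbf 1_{Y_1}+h^{(2)}\mathbf 1_{Y_2}$. On each plane, $\delta_0$ for timer $i$ is a constant minus $h^{(i)}$. So (11) holds for both timers almost everywhere on the plane.

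The spike times and labels are Borel functions of a tie-free $d$. The set of tie-free $d$ for which the assertions of Theorem 2 fail is therefore Borel. It meets every plane in a null set, so it is null by Fubini's theorem. ∎

## E Unique Solutions and Analog LCA

**Proof of Theorem 1.** The perceptron cycling theorem [3] states that a sequence $y_{k+1}=y_k+h_k$ in Euclidean space is bounded if the $h_k$ come from a finite set and $h_k\cdot y_k\le0$.

The condition can be weakened to $h_k\cdot y_k\le C^2$ for a constant $C$. To see this, append a coordinate with value $C$, and replace each step by the two steps $(h_k,-C)$ and $(0,C)$.

Fix $a^*\in\mathcal C$ and let $\xi=Ga^*-c$. The optimality conditions give $\xi\ge0$ and $\xi\cdot a^*=0$. Put $y(t)=\Phi(ta^*-\mathbf n(t))$.

All weights are inhibitory, so the spikes of each neuron are separated by a fixed positive time. Hence the $R_i$ are bounded, and $y$ changes by $O(1)$ in unit time. By (1),

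$$v_i(t)=\phi_i\cdot y(t)-\xi_it+O(1).$$

Since $v_i\le1$, the quantity $\Phi a^*\cdot y(t)$ is bounded above. At the spikes of neuron $i$, so is $-\phi_i\cdot y(t)$.

Pass from $y(k)$ to $y(k+1)$ by one step $\Phi a^*$, followed by a step $-\phi_i$ for each spike of a neuron $i$ in $(k,k+1]$. These steps satisfy the weakened condition, so $y$ is bounded. A neuron with $\xi_i>0$ then spikes only finitely often. Thus

$$\|\Phi(a(t)-a^*)\|_2+\xi\cdot a(t)=O(1/t).$$

For $a\ge0$ we have $E(a)-E(a^*)=\frac12\|\Phi(a-a^*)\|_2^2+\xi\cdot a$. So

$$\mathcal C=\{a\ge0:\ \Phi a=\Phi a^*,\ \xi\cdot a=0\}.$$

Hoffman's theorem [8] bounds the distance to a nonempty polyhedron by a constant times the violation of its defining constraints. Hence $\operatorname{dist}(a(t),\mathcal C)=O(1/t)$.

If $\mathcal C=\{a^*\}$, this says $\mathbf n(t)=ta^*+O(1)$. A neuron with $a_i^*=0$ then spikes finitely often, and one with $a_i^*>0$ has bounded inter-spike intervals. ∎

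**Convergence of A-LCA.** Convergence to the solution set is proved in [15], and convergence to a point is stated for the LASSO in [2]. We include a short proof for CLASSO, since Section 3 uses it.

After subtracting $\lambda$ from its state, A-LCA reads $\dot u=c-u-Wu_+$, with output $a^{\rm A}=u_+$. Let $u_-=u_+-u$. For $a^*\in\mathcal C$ define

$$V=\tfrac12\|u_+-a^*\|_2^2+a^*\cdot u_-=\tfrac12\|u_+\|_2^2-a^*\cdot u+\tfrac12\|a^*\|_2^2 .$$

By convexity of $E$,

$$\dot V=(u_+-a^*)\cdot\dot u\le-\big(E(u_+)-E(a^*)\big)-a^*\cdot u_-\le0 .$$

So $u_+$ is bounded, and hence so are $u$ and $\dot u$. The two non-negative terms $E(u_+)-E(a^*)$ and $a^*\cdot u_-$ are integrable and Lipschitz in time, so both tend to $0$.

Every limit point of $u_+$ is therefore optimal. Taking it as $a^*$, we find that the non-increasing function $V$ tends to $0$. Hence $a^{\rm A}(t)\to a^*$. ∎
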